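# 1-Pass $L_p$-Sampling with Exponentially Small Error in Optimal Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a non-zero $n$-dimensional integer vector $a$ given by $\mathrm{poly}(n)$ insertions and deletions, each of size $\mathrm{poly}(n)$. For every fixed $p\in[0,2]$ and every $\gamma\le 1/n$, we give a 1-pass algorithm whose output is within total variation distance $\gamma$ of the distribution $|a_i|^p/F_p(a)$, with failure counted as error. It uses $O(\log^2 n\log(1/\gamma))$ bits and $\mathrm{poly}(\log(1/\gamma))$ time per update, and needs no random oracle. The space matches a known lower bound throughout the range $2^{-n^{0.99}}\le\gamma\le 1/n$.

Earlier samplers for $p>0$ have error $1/\mathrm{poly}(n)$. Scaled to error $\gamma$, they use $O(\log^3(1/\gamma))$ bits for $p<2$ and $O(\log^4(1/\gamma))$ bits for $p=2$. If $0<p<2$ and the sampler may report failure with probability $1/2$, we reduce the space to $O(\log n\log(1/\gamma))$ bits.

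## 1 Introduction

A streaming algorithm reads a long input once and answers questions from a small summary of it. In the *turnstile model*, a vector $a\in\mathbb Z^n$ starts at zero and receives $m$ updates $a_i\leftarrow a_i+\Delta$, where $\Delta$ is an integer with $|\Delta|\le M$. Throughout, $m,M\le\mathrm{poly}(n)$, the stream does not depend on the algorithm's coins, and the final vector is non-zero.

Write $F_p=\sum_i|a_i|^p$, with $0^0=0$. An *$L_p$-sampler with error $\gamma$* is an algorithm whose output is within total variation distance $\gamma$ of
$$\mu(i)=|a_i|^p/F_p .$$
Unless we say otherwise, the probability of outputting FAIL counts towards $\gamma$. The sampler is *$\alpha$-augmented* if it also reports a number that, with probability $1-\gamma$, is $(1\pm\alpha)\mu(i)$ for the sampled $i$.

Monemizadeh and Woodruff [16] introduced $L_p$-sampling. For $p\in[0,2]$, their main theorem gives an augmented sampler with relative error $\alpha$ in each sampling probability and a further error $n^{-C}$, using $\mathrm{poly}(\alpha^{-1}\log n)$ bits. Andoni, Krauthgamer and Onak [1] and Jowhari, Sağlam and Tardos [9] reduced the space.

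Jayaram and Woodruff [7] removed the relative error. For failure probability $\delta$ they use $O(\log^2n\log(1/\delta)(\log\log n)^2)$ bits when $0<p<2$, or $O(\log^3 n)$ bits if $\delta=1/\mathrm{poly}(n)$. For $p=2$ they use $O(\log^3n\log(1/\delta))$ bits. Swartworth, Woodruff and Zhou [20] and Woodruff and Zhou [23] obtained fast updates.

All of these results keep the error $n^{-C}$. Jayaram, Woodruff and Zhou [8] showed that some error is unavoidable: additive error $\gamma$ requires $\Omega(\min\{n,\log(1/\gamma)\})$ bits. The samplers above reach error $\gamma$ if the vector is padded to dimension $1/\gamma$. This costs $O(\log^3(1/\gamma))$ bits for $p<2$ and $O(\log^4(1/\gamma))$ bits for $p=2$. We show that the true cost is linear in $\log(1/\gamma)$.

**THEOREM 1.1.** *Fix $p\in[0,2]$. For every $0<\gamma\le1/n$ there is a 1-pass $L_p$-sampler with error $\gamma$ that uses $O(\log^2n\log(1/\gamma))$ bits, including all stored randomness. After initialization, its update and query times are $\mathrm{poly}(\log(1/\gamma))$.*

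*For $\alpha\in(0,1)$, it can be made $\alpha$-augmented using $O(\alpha^{-2}\log^2n\log(1/\gamma))$ bits and $\mathrm{poly}(\alpha^{-1}\log(1/\gamma))$ time.*

Kapralov et al. [14] proved that finding any non-zero coordinate with probability $1-\gamma$ takes $\Omega(\min\{n,\,t\log^2(n/t)\})$ bits, where $t=\log(1/\gamma)$. A sampler with error $\gamma$ solves that problem. So for every fixed $p\in[0,2]$, the space complexity of $L_p$-sampling is
$$\Theta\big(\log^2n\,\log(1/\gamma)\big)\qquad\text{for }2^{-n^{0.99}}\le\gamma\le1/n .$$
We do not claim that the dependence on $\alpha$ is optimal.

For $p<2$ we can save more space by allowing announced failures. With constant $\delta$, padding [7] gives a bound at least quadratic in $\log(1/\gamma)$. Ours is again linear.

**THEOREM 1.2.** *Fix $p\in(0,2)$, and let $0<\gamma\le1/n\le\delta\le1/2$. There is a 1-pass algorithm using $O(\log n\log(1/\gamma)\log(1/\delta))$ bits that outputs FAIL with probability at most $\delta$. Conditioned on not failing, its output is within total variation distance $\gamma$ of $\mu$.*

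## 2 Applications

**2.1 Weighted Sampling with Deletions:** The case $p=1$ is the forward sampling problem of Cormode, Muthukrishnan and Rozenbaum [3]. Theorem 1.1 solves it with error $2^{-t}$ in $o(n)$ bits for every $t=o(n/\log^2n)$. The padded sampler of [7] uses $o(n)$ bits only for $t=o(n^{1/3})$.

**2.2 Leakage from Samples:** A sampler's bias may reveal properties of $a$ that $\mu$ does not, a concern raised in [7, 8]. With Theorem 1.1, the indices output by $q$ independent runs are within distance $q\gamma$ of $q$ true samples. Thus, for $t\ge\log n$, an observer of $2^t$ samples gains advantage at most $2^{-t}$, at a cost of $O(t\log^2n)$ bits per run.

**2.3 Row Sampling:** Apply Theorem 1.1 to the entries of an $n\times d$ matrix and report the row of the sampled entry. For $\gamma\le1/(nd)$, this samples a row in proportion to the $p$-th power of its $L_p$ norm, with error $\gamma$, in $O(\log^2(nd)\log(1/\gamma))$ bits.

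## 3 1-Pass $L_p$-Sampler

**3.1 Proof Overview.** Let $N=\Theta(\log(1/\gamma))$. As in [1, 9], a trial multiplies the coordinates by random factors and looks for one that dominates the rest. A direct implementation for $p<2$ pays for $N$ three times: it needs $N$ trials, each with $N$ counters of $N$ bits. We use $O(\log n)$ trials, each with $O(N)$ counters of $O(\log n)$ bits, even for $p=2$.

*Few trials.* We define weights $g_0\ge g_1\ge\dots\ge g_J$, where $J=O(\log n)$, $g_0=|a_i|^p$ and $g_J\le1/4$. Level $\ell$ returns $i$ with probability equal to the drop $g_\ell-g_{\ell+1}$ at $i$, divided by the total $g_\ell$-weight. The probabilities telescope, as in reservoir sampling [21].

With polynomially small probability no level returns anything, and this is far more than $\gamma$. Here we use integrality. For $a_i\ne0$ we split
$$|a_i|^p=\big(|a_i|^p-\tfrac12\big)+\tfrac12 .$$
We thin the output of the levels to exactly the first term, and in all other cases we output an $L_0$-sample. The second term is then correct automatically.

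*Exact trials.* Each level must achieve its prescribed probability to within $e^{-\Omega(N)}$. The 2-pass sampler of [16] corrects its probabilities by rejection after learning $a_i$ exactly. We have only noisy measurements. We turn them into complex numbers $X$ for which $f(X)$ is nearly unbiased for every bounded holomorphic $f$, and insert these into the acceptance probability. This is a variant of the Poisson estimator (see [2]) and of the Taylor estimators of [4, 22].

*Short counters.* Rounding Gaussian coefficients to $O(\log n)$ bits would introduce error $1/\mathrm{poly}(n)$. We use discrete Gaussians instead. Adding continuous noise at query time makes them exponentially close to true Gaussians, a fact familiar from lattice cryptography [19]. The few coordinates that receive huge coefficients are stored separately.

Several other ingredients are borrowed. Dense Gaussian rows were used for sampling in [20], and identification through an error-correcting code appears in [5]. Estimating a sum through the cosine of a counter comes from [11], and was developed for general Lévy processes by Pettie and Wang [18]. Our use of Nisan's generator follows [6, 7].

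**3.2 The Complete Proof.** We treat $p\in(0,2]$ here and $p=0$ in Section 3.2.2. Constants may depend on $p$, whose first $O(N)$ bits are given to the algorithm.

Put $N=\lceil C_0\log(1/\gamma)\rceil$ for a large constant $C_0$. If $N>n$ we store $a$, so assume $N\le n$. A quantity is *negligible* if it is at most $\mathrm{poly}(n)e^{-\Omega(N)}$, with implied constants independent of $C_0$. We write $\approx$ for equality up to a negligible term. Since $\gamma\le1/n$, a negligible total error is below $\gamma$ once $C_0$ is large.

Until Section 3.2.1 we assume fully independent random variables, exact arithmetic and unbounded counters.

We need a code $\mathrm{Enc}:[n]\to\{0,1\}^N$ that corrects $c_0N$ errors for an absolute constant $c_0>0$, with encoding and decoding in $\mathrm{poly}(N)$ time and $O(N\log N)$ space. A padded Justesen code [10] has these properties. Fix constants
$$\kappa\ge4\ \text{ with }\ 64/\kappa^2\le c_0/2,\qquad \varepsilon=10^{-6}\kappa^{-4}.$$

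Let $\Lambda=B^{-1}\mathbb Z$ for an integer $B=\mathrm{poly}(n)$ chosen below. Let $\mathcal D(V)$ be the distribution on $\Lambda$ with mass proportional to $e^{-c^2/(2V)}$ at $c$, and let $\mathcal D(0)$ be the point mass at $0$. The following facts are standard (compare [19]).

**LEMMA 3.1.** *Let $V>0$ and $c\sim\mathcal D(V)$.*

1. *If $|y|\le B$, then $\mathbf E\cos(yc)=e^{-Vy^2/2}\pm O(e^{-VB^2})$.*
2. *If $Y\sim\mathcal N(0,v)$ is independent of $c$, then $xc+Y$ is within total variation distance $O(e^{-V'B^2})$ of $\mathcal N(0,x^2V+v)$, where $1/V'=1/V+x^2/v$.*
3. *For all real $y$, $\mathbf E e^{yc}\le e^{Vy^2/2}$.*

*Proof.* Let $\mathsf n_V$ be the density of $\mathcal N(0,V)$. Poisson summation gives
$$\Theta_V(t):=\frac1B\sum_{c\in\Lambda}\mathsf n_V(c-t)=\sum_{k\in\mathbb Z}e^{-2\pi^2k^2B^2V}\cos(2\pi kBt),$$
$$\mathbf E\cos(yc)=\frac1{\Theta_V(0)}\sum_{k\in\mathbb Z}e^{-V(y+2\pi kB)^2/2}.$$
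If $VB^2\ge1$ and $|y|\le B$, the terms with $k\neq0$ contribute $O(e^{-VB^2})$ to each sum. This proves part 1, which is trivial when $VB^2<1$.

Completing the square shows that the density of $xc+Y$ at $t$ is $\mathsf n_{x^2V+v}(t)\,\Theta_{V'}(V'xt/v)/\Theta_V(0)$. This proves part 2. Finally, $\mathbf Ee^{yc}=e^{Vy^2/2}\Theta_V(Vy)/\Theta_V(0)$, and $\Theta_V$ is largest at $0$. ∎

The next procedure reads $O(N)$ independent copies of a real random variable $Z$. Here $q$ is a constant.

> **Estimate($Z$)**
> 1. Let $\hat z$ be the average of $N$ copies of $Z$.
> 2. Draw $P\sim\mathrm{Poisson}(N)$. If $P>2N$, return $\hat z$.
> 3. For $j\le P$, let $D_j$ be the average of $q$ fresh copies of $Z$, minus $\hat z$. Let $\zeta_j$ be an independent complex number of modulus $2$ whose argument has density $(1+\cos\theta)/(2\pi)$ on $[-\pi,\pi]$.
> 4. Return $X=\hat z+\frac1N\sum_{j\le P}\zeta_jD_j$.

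**LEMMA 3.2.** *For constants $K\ge1$ and $\eta\in(0,1/4)$, there is a constant $q$ with the following property. Suppose $Z$ has mean $\bar z\neq0$ and $\mathbf Ee^{t(Z-\bar z)}\le e^{K^2\bar z^2t^2/2}$ for all real $t$. Let $\mathcal G$ be the event $|X-\bar z|\le\eta|\bar z|$. Then $\Pr[\mathcal G]\approx1$, and*
$$\mathbf E[f(X)\mathbf 1_{\mathcal G}]\approx f(\bar z)$$
*for every $f$ that is holomorphic with $|f|\le1$ on the disc $|z-\bar z|<2\eta|\bar z|$.*

*Proof.* Since $\Pr[P>2N]$ is negligible, we ignore the cutoff in step 2. Put $R=\eta|\bar z|$ and $d=\bar z-\hat z$. Except with negligible probability $|d|\le R/100$, and we fix such a $\hat z$.

The $D_j$ have mean $d$, and $(D_j-d)/R$ is sub-Gaussian with parameter $K/(\eta\sqrt q)$. Hence $\mathbf Ee^{4|D_j|/R}\le5/4$ for large $q$.

Let $W=X-\hat z$. We have $\mathbf E\zeta_j=1$ and $\mathbf E\zeta_j^k=0$ for $k\ge2$. So for every complex $t$,
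$$\mathbf Ee^{tW}=\exp\big(N(\mathbf Ee^{t\zeta_1D_1/N}-1)\big)=e^{td}.$$
Thus $\mathbf EW^k=d^k$ for all $k\ge0$.

Let $L=\frac2N\sum_{j\le P}|D_j|\ge|W|$. The same formula for Poisson sums gives $\mathbf Ee^{2NL/R}\le e^{N/4}$. Therefore $\Pr[L>R/2]\le e^{-3N/4}$. The event $L\le R/2$ implies $\mathcal G$, which proves the first claim.

Write $f(\hat z+w)=\sum_kf_kw^k$, where $|f_k|\le R^{-k}$ by Cauchy's estimate. Let $Q$ be the truncation of this series at degree $N$. Then $\mathbf EQ(W)=Q(d)$, and $|Q(w)-f(\hat z+w)|\le2^{-N}$ for $|w|\le R/2$. Also $|Q(W)|\le(N+1)e^{NL/R}$ always, so
$$\mathbf E\big[|Q(W)|\mathbf 1_{L>R/2}\big]\le(N+1)e^{-N/2}\,\mathbf Ee^{2NL/R}\le(N+1)e^{-N/4}.$$
Hence $\mathbf E[f(X)\mathbf 1_{\mathcal G}]\approx\mathbf EQ(W)=Q(d)\approx f(\bar z)$. ∎

We now define the weights. Put $b_i=|a_i|^p$, and let $H=\mathrm{poly}(n)$ be an upper bound on all $b_i$. Each $b_i$ is either $0$ or in $[1,H]$.

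**DEFINITION 3.1.** Let $\lambda_0=0$, and let $\lambda_\ell=1$ for $\ell\ge1$. Let $s_0=1/H$ and $s_{\ell+1}=(\lambda_\ell+\varepsilon)s_\ell$. Let $J=O(\log n)$ be the first index with $s_J\ge32H$. Put
$$\varphi_\lambda(u)=\frac{2u}{1+\sqrt{1+2\lambda u}},\qquad g_\ell(b)=\frac{\varphi_{\lambda_\ell}(s_\ell b)}{s_\ell},\qquad G_\ell=\sum_ig_\ell(b_i),\qquad\Phi_\ell=s_\ell G_\ell .$$
A number $r>0$ is a *valid rate* for level $\ell$ if $1/100\le r\Phi_\ell\le1/10$.

Note that $g_0(b)=b$, $G_0=F_p$ and $\varphi_1(u)=\sqrt{1+2u}-1$.

**LEMMA 3.3.** *Let $\ell<J$, $b\in[1,H]$, $\lambda=\lambda_\ell$ and $u=s_\ell b$. Put*
$$k(u)=\frac4{(R_0+R_1)(1+R_0)(1+R_1)},\qquad R_0=\sqrt{1+2\lambda u},\quad R_1=\sqrt{1+2(\lambda+\varepsilon)u}.$$

1. *$s_\ell\,(g_\ell(b)-g_{\ell+1}(b))=\varepsilon u^2k(u)$, and $k(u)\le\min\{1,u^{-3/2}\}$.*
2. *$\varphi_\lambda(u)\ge\frac23\min\{u,\sqrt u\}$.*
3. *Each $r$ is valid for at most $6/\varepsilon$ levels.*
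4. *$g_J(b)\le1/4$.*

*Proof.* (1) The left side is $\frac{2u}{1+R_0}-\frac{2u}{1+R_1}$, and $R_1-R_0=2\varepsilon u/(R_0+R_1)$. Always $k\le1/2$. If $\lambda=0$ then $u\le1$, so this suffices. If $\lambda=1$, use $R_0,R_1\ge\sqrt{2u}$.

(2) This is clear for $\lambda=0$. For $\lambda=1$, the ratio $\varphi_1(u)/u$ decreases, the ratio $\varphi_1(u)/\sqrt u$ increases, and $\varphi_1(1)>2/3$.

(3) The second monotonicity gives $\Phi_{\ell+1}\ge\sqrt{1+\varepsilon}\,\Phi_\ell$ for $\ell\ge1$. So at most $2+2\ln10/\ln(1+\varepsilon)\le6/\varepsilon$ levels share a valid rate.

(4) We have $g_J(b)\le\sqrt{2b/s_J}\le1/4$. ∎

Every $\Phi_\ell$ lies between $1/\mathrm{poly}(n)$ and $\mathrm{poly}(n)$. We can therefore fix in advance a set $\mathcal R$ of $O(\log n)$ powers of two, each in that range, which contains for every level an $r$ with $r\Phi_\ell\in[0.03,0.06)$.

The sketch uses two distributions. A *multiplier of rate $r$* is
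$$\xi=\min\{(r/U)^2,(r/U)^{1/2}\}\cdot\mathbf 1[U\le1/2],$$
where $U$ is uniform on $(0,1)$. For $t>0$,
$$\Pr[\xi\ge t]=\min\{1/2,\ rT(t)\},\qquad T(t)=\min\{t^{-1/2},t^{-2}\}.\tag{3.1}$$

A *variance of type $(r,\lambda)$* is $V=2\nu^{2/p}S$ with $\nu$ and $S$ independent. Here $S$ is positive stable with $\mathbf Ee^{-tS}=e^{-t^{p/2}}$, so $S=1$ when $p=2$. If $\lambda=0$ then $\nu=r$. If $\lambda=1$ then $\nu$ is inverse Gaussian with mean $r$ and shape $r^2$. In both cases $\mathbf Ee^{-u\nu}=e^{-r\varphi_\lambda(u)}$, and hence
$$\mathbf Ee^{-Vy^2/2}=e^{-r\varphi_\lambda(|y|^p)}.\tag{3.2}$$

**DEFINITION 3.2.** A *block of type $(r,\lambda)$* draws multipliers $\xi_1,\dots,\xi_n$ of rate $r$. It sets $y_j=\xi_j^{1/p}$ and fixes $w_j\in\Lambda\cap[y_j/2,y_j]$ by rounding $3y_j/4$. It keeps counters $\sum_jc_ja_j$ of five kinds. Given the $\xi_j$, all random choices below are independent.

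- *Identification rows.* For each $t\in[N]$ there are two counters, labelled $0$ and $1$. Coordinate $j$ has coefficient $\pm w_j$, with a random sign, in the counter labelled $\mathrm{Enc}(j)_t$, and coefficient $0$ in the other.
- *Test rows.* There are $N$ counters with $c_j\sim\mathcal D(y_j^2)$.
- *Value rows.* There are $O(N)$ counters with $c_j=\pm w_j$.
- *Noise rows.* There are $O(N)$ counters with $c_j\sim\mathcal D((\xi_j')^{2/p})$. Each entry has a fresh multiplier $\xi'_j$ of rate $r$.
- *Norm rows.* There are $O(N)$ counters with $c_j\sim\mathcal D(V_j)$. Each entry has a fresh variance $V_j$ of type $(r,\lambda)$.

Let $x_{\max}=(s_JH)^{1/p}$, and let $y_{\min}\ge1/\mathrm{poly}(n)$ be a lower bound on all non-zero values of $y_j$ for $r\in\mathcal R$. Choose $B=\mathrm{poly}(n)$ so that
$$B\ge2nx_{\max},\qquad B^2\ge n\,(101y_{\min}^{-2}+nx_{\max}^2),\qquad r\varphi_\lambda(B^p)\ge n\ \text{ for all types}.\tag{3.3}$$
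These conditions make every error from Lemma 3.1 below $O(e^{-n})$.

For complex $z$, let $[z]$ be $\mathrm{Re}\,z$ clipped to $[0,1]$. Powers and logarithms use principal branches, and an undefined expression counts as $0$. Put
$$\rho(t)=\begin{cases}4t^{-3/2}&t<1\\1&t\ge1\end{cases},\qquad h(b)=\frac{1/2-g_J(b)}{b-g_J(b)}.$$
Let $\tau$ be $(\kappa\chi-2Y)/\sqrt N$ clipped to $[\kappa/2,2\kappa]$, where $Y$ is standard normal and $\chi^2$ is an independent chi-square variable with $N-2$ degrees of freedom. The clipping is active with negligible probability.

> **Level($\ell$)**, on a block of type $(r,\lambda_\ell)$, with $s=s_\ell$
> 1. Form the word whose $t$-th bit labels the larger, in absolute value, of the $t$-th pair of identification counters. Decode it to an index $i$. If this fails or $\xi_i=0$, return NONE.
> 2. Let $v\in\mathbb R^N$ be $s^{1/p}$ times the vector of test counters, plus a fresh standard Gaussian vector. Let $d\in\mathbb R^N$ be the test coefficients of $i$, divided by $y_i$. If $\|(d_2,\dots,d_N)\|_2<\sqrt N/2$, return NONE.
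> 3. Let $\Pi$ be the plane spanned by $d$ and the first basis vector. Choose, as a function of $d$, a unit vector $e\in\Pi$ with $\langle e,d\rangle=\sqrt N/2$. If $2|\langle v,e\rangle|<\kappa\,\mathrm{dist}(v,\Pi)$, return NONE.
> 4. Run Estimate four times on disjoint rows. A row with counter $W$ supplies one copy of $Z$:
>    - for $X_1$ and $X_4$, a value row supplies $Z=W/c_i$;
>    - for $X_2$, a noise row supplies $Z=2\cdot\mathbf 1[\xi_i'=0]\,\tau^{-2p}\cos(\sqrt{2\Gamma}\,s^{1/p}W)$, with a fresh $\tau$ and a fresh $\Gamma\sim\mathrm{Gamma}(p,1)$;
>    - for $X_3$, a norm row supplies $Z=1-\cos(s^{1/p}W)$.
> 5. Continue with the following probability, and otherwise return NONE:
> $$\left[\frac{\varepsilon\,\rho(\xi_i)\,k\big(s(X_1^2)^{p/2}\big)}{-X_2\ln(1-X_3)}\right].$$
> 6. With probability $[h((X_4^2)^{p/2})]$ return $(i,\mathrm{DIVERT})$. Otherwise return $(i,\mathrm{KEEP})$.

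> **$L_p$-Sampler**
> 1. For each type in $\mathcal R\times\{0,1\}$, maintain one *pilot* block and $\lceil6/\varepsilon\rceil$ other blocks, all independent. Also maintain an independent copy of the $L_0$-sampler of Section 3.2.2.
> 2. After the stream, for each $\ell<J$, find an $r$ such that the average of $1-\cos(s_\ell^{1/p}W)$ over $N$ norm rows of the pilot of type $(r,\lambda_\ell)$ lies in $[0.02,0.08]$. Assign to $\ell$ an unused block of that type. If this is impossible, output FAIL.
> 3. Run Level($0$), …, Level($J-1$), stopping at the first answer other than NONE.
> 4. If that answer is $(i,\mathrm{KEEP})$, output $i$. If it is a DIVERT, or all answers are NONE, output the $L_0$-sample.

For the next two lemmas, fix a level $\ell<J$ and a valid rate $r$, and write $s=s_\ell$, $\lambda=\lambda_\ell$, $\Phi=\Phi_\ell$. Put
$$x_j=s^{1/p}a_j,\qquad u_j=|x_j|^p,\qquad z_j=x_jy_j,\qquad\sigma_i^2=1+\sum_{j\ne i}z_j^2,\qquad\beta_i=\mathbf E(\tau\sigma_i)^{-2p}.$$
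Here $\tau$ is independent of the multipliers. Call $i$ *dominant* if $|z_i|\ge\kappa\sigma_i/2$. For dominant $i$, define
$$A_i=\frac{\varepsilon\,\rho(\xi_i)\,k(u_i)}{\beta_i\,r\Phi},\qquad\psi_i=A_i\cdot\Pr_\tau\big[\,|z_i|\ge\tau\sigma_i\big].$$
For other $i$ put $\psi_i=0$. Thus $\psi_i$ is a function of the multipliers.

**LEMMA 3.4.** *We have $\beta_i\ge\kappa^{-4}/128$, and $A_i\le1/2$ when $i$ is dominant. Moreover,*
$$\mathbf E\psi_i=\frac{g_\ell(b_i)-g_{\ell+1}(b_i)}{G_\ell}.$$

*Proof.* Since $p\le2$, we have $\min\{1,z_j^2\}\le\min\{1,u_j\xi_j\}$. For $u_j>0$, (3.1) and Lemma 3.3(2) give
$$\mathbf E\min\{1,u_j\xi_j\}\le ru_j\int_0^{1/u_j}T(t)\,dt\le3r\min\{u_j,\sqrt{u_j}\}\le4.5\,r\varphi_\lambda(u_j).$$
Summing over $j$ and applying Markov's inequality to $\min\{1,\sum_{j\neq i} z_j^2\}$, we get $\Pr[\sigma_i^2>2]\le4.5\,r\Phi<1/2$. Hence $\beta_i\ge\frac12\cdot\frac14(2\kappa)^{-4}$.

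If $i$ is dominant, then $u_i\xi_i\ge1$, so $\rho(\xi_i)k(u_i)\le4$ by Lemma 3.3(1). It follows that $A_i\le51200\,\kappa^4\varepsilon<1/2$.

The last claim is trivial if $a_i=0$. Otherwise fix $\tau$ and all multipliers except $\xi_i$. The event $|z_i|\ge\tau\sigma_i$, which implies dominance, is the event $\xi_i\ge t_0$, where $t_0=(\tau\sigma_i)^p/u_i\ge1/u_i$. We have
$$rT(t_0)\le r\min\{u_i,\sqrt{u_i}\}\le\tfrac32r\Phi<\tfrac12 .$$
So $\xi_i$ has density $-rT'(t)$ on $[t_0,\infty)$. Since $-T'(t)\rho(t)=2t^{-3}$,
$$\mathbf E_{\xi_i}\big[\rho(\xi_i)\mathbf 1[\xi_i\ge t_0]\big]=r\,t_0^{-2}=r\,u_i^2(\tau\sigma_i)^{-2p}.$$
Averaging over the remaining variables cancels $\beta_i$ and leaves $\mathbf E\psi_i=\varepsilon u_i^2k(u_i)/\Phi$. Now apply Lemma 3.3(1). ∎

**LEMMA 3.5.** *Condition on any values of $\xi_1,\dots,\xi_n$. If $i$ is not dominant, Level($\ell$) returns a pair containing $i$ with negligible probability. If $i$ is dominant, then*
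$$\Pr[(i,\mathrm{DIVERT})]\approx\psi_i\,h(b_i),\qquad\Pr[(i,\mathrm{KEEP})]\approx\psi_i\,(1-h(b_i)).$$

*Proof.* Imagine running steps 2–6 for the fixed index $i$, whatever step 1 decodes. We may assume $\xi_i>0$. Step 1, steps 2–3 and steps 4–6 use disjoint rows and coins, so they are independent.

*Steps 2–3.* By Lemma 3.1(2) and (3.3), adding independent $\mathcal N(0,0.01)$ noise to the entries of $d$ gives a vector negligibly far from $\mathcal N(0,1.01I)$. By Gaussian concentration and the triangle inequality, $\|(d_2,\dots,d_N)\|_2\ge0.7\sqrt N$ except with negligible probability.

Split each entry of the fresh Gaussian vector into $n$ independent $\mathcal N(0,1/n)$ parts, and pair one part with each $j\ne i$. Lemma 3.1(2) and (3.3) let us replace $v$, at negligible cost, by $z_id+\sigma_i\omega$, where $\omega$ is a standard Gaussian vector independent of $d$. Given $d$, we then have
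$$2\langle v,e\rangle=z_i\sqrt N+2\sigma_iY,\qquad\mathrm{dist}(v,\Pi)=\sigma_i\chi,$$
with $Y$ and $\chi$ as in the definition of $\tau$. By symmetry take $z_i\ge0$. The event $2|Y|\ge\kappa\chi$ is negligible. So $i$ survives steps 2–3 with probability $\approx\Pr_\tau[|z_i|\ge\tau\sigma_i]$. This is zero unless $i$ is dominant, which we assume from now on.

*Step 1.* Scale the counters by $s^{1/p}$. In each pair, $i$ contributes at least $|z_i|/2$ in absolute value to the correct counter. The other coordinates contribute total variance at most $\sigma_i^2$ to the two counters. By Chebyshev's inequality, each bit is wrong with probability at most $16\sigma_i^2/z_i^2\le c_0/2$. The bits are independent, so $i$ is decoded except with negligible probability.

*Step 4.* We check the hypothesis of Lemma 3.2 for each kind of row.

For a value row, $Z$ has mean $a_i$. It is sub-Gaussian with parameter at most $2\sigma_i|a_i|/|z_i|\le|a_i|$.

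For a noise row, $\Gamma\le n$ except with negligible probability. Given such a $\Gamma$ and the row's multipliers, with $\xi'_i=0$, Lemma 3.1(1) shows that the cosine has mean $\approx e^{-\Gamma(\sigma'^2-1)}$. Here $\sigma'$ is $\sigma_i$ computed from the row's multipliers. Since $\mathbf Ee^{-\Gamma t}=(1+t)^{-p}$ and $\Pr[\xi_i'=0]=1/2$, we get $\mathbf EZ\approx\beta_i$.

For a norm row, (3.2) and (3.3) give $\mathbf Ee^{-V_jB^2}\le e^{-n}$. So Lemma 3.1(1) and (3.2) give
$$\mathbf EZ\approx1-e^{-r\Phi}.\tag{3.4}$$

In the last two cases $|Z|\le2$ and $\mathbf EZ$ is at least a positive constant. Lemma 3.2 therefore applies to all four estimates with a constant $K$.

*Steps 5–6.* Consider the four functions
$$k\big(s(z^2)^{p/2}\big),\qquad\frac1z,\qquad\frac{-1}{\ln(1-z)},\qquad h\big((z^2)^{p/2}\big),$$
each on the disc of relative radius $2\eta$ about the corresponding mean. For small $\eta$, each is holomorphic there and equals its central value times $1+O(\eta)$.

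For the first function, a relative change $O(\eta)$ in $u$ changes $R_0$ and $R_1$, and hence each factor of $k$, by a relative $O(\eta)$. For the third, the mean is below $0.1$. For the fourth, $g_J$ changes by a relative $O(\eta)$, while $1/2-g_J(b_i)\ge1/4$ and $b_i-g_J(b_i)\ge3b_i/4$.

We know that $A_i\le1/2$ and $0<h(b_i)\le1/2$. So for a small constant $\eta$, no clipping occurs on the four events $\mathcal G$. The estimates are independent, and Lemma 3.2 applies to each function divided by twice its central value. Hence step 5 continues with probability $\approx A_i$, and step 6 independently diverts with probability $\approx h(b_i)$. ∎

**THEOREM 3.1.** *Under the idealized assumptions, the output of $L_p$-Sampler is at negligible total variation distance from $\mu$.*

*Proof.* Equation (3.4) holds for every $r\in\mathcal R$. By Hoeffding's inequality, all pilot averages are within $0.001$ of $1-e^{-r\Phi_\ell}$, except with negligible probability. Then every $r$ with $r\Phi_\ell\in[0.03,0.06)$ qualifies in step 2, and every qualifying $r$ is valid. By Lemma 3.3(3), the blocks do not run out.

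Fix the assignment. The levels are now independent. By Lemmas 3.4 and 3.5, level $\ell$ returns NONE with probability $\approx G_{\ell+1}/G_\ell$. It is therefore reached with probability $\approx G_\ell/F_p$. For $a_i\neq0$, step 3 ends with $(i,\mathrm{KEEP})$ with probability
$$\approx\sum_{\ell<J}\frac{G_\ell}{F_p}\cdot\frac{g_\ell(b_i)-g_{\ell+1}(b_i)}{G_\ell}\,(1-h(b_i))=\frac{b_i-g_J(b_i)}{F_p}\,(1-h(b_i))=\frac{b_i-1/2}{F_p}.$$
For $a_i=0$ this probability is negligible.

Summing over $i$, the $L_0$-sampler is used with probability $\approx F_0/(2F_p)$. By Theorem 3.3 below, it adds $\approx1/(2F_p)$ to each non-zero coordinate. The total for $i$ is $\approx b_i/F_p$. ∎

**3.2.1 Removing the Assumptions.** We implement each block in $O(N\log n)$ bits, changing the distribution of its answer negligibly. We use the following generator.

**THEOREM 3.2.** ([17]) *For $R\le2^S$, there is a generator that maps $O(S\log R)$ random bits to $R$ words of $S$ bits. Consider any test that reads the words once, in order, and keeps $S$ bits between words. Its acceptance probability differs by at most $2^{-S}$ from that on uniform words. Any word can be computed from the seed in $\mathrm{poly}(S)$ time and $O(S)$ extra space.*

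*Finite precision.* All our continuous variables are explicit functions of independent uniform variables. We obtain $\nu$ and $S$ from the closed formulas of [15] and [13], and Gaussians from the Box–Muller formula. We obtain $\Gamma$, $\zeta_j$ and $P$ by inverting distribution functions.

We sample $\mathcal D(V)$ by rejection from the lattice points of $[-\sqrt{NV},\sqrt{NV}]$, with at most $N^2$ attempts. Each attempt succeeds with probability $\Omega(N^{-1/2})$. The omitted tail is negligible by Lemma 3.1(3).

Now truncate the uniform variables and all arithmetic to $C_1N$ bits. Except with negligible probability, each uniform variable is at distance at least $e^{-N}$ from $0$, from $1$, and from the points where its formula branches. On this event all values and derivatives are $e^{O(N)}$, and all non-zero variances are at least $e^{-O(N)}$. For a large constant $C_1$ we obtain the following.

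- Each variance has relative error at most $e^{-N}$. This changes the weights in the rejection sampler by a factor $e^{\pm O(Ne^{-N})}$. So all lattice coefficients can be coupled to agree with the ideal ones, except with negligible probability.
- The comparison in step 3 of Level is computed to within $e^{-N}$. The difference of its two sides has density at most $1$, because of the fresh Gaussian noise along $e$. So its outcome changes with negligible probability.
- On the events $\mathcal G$, the probabilities in steps 5 and 6 are computed to within $e^{-N}$. The pilot averages are computed to the same accuracy.

Each of these computations takes $\mathrm{poly}(N)$ time and $O(N\log N)$ space.

*Stored randomness.* Each block has two independent seeds for Theorem 3.2, with $S=O(N)$ and $R=\mathrm{poly}(n)$. The first generates the variables $U_j$ behind $\xi_1,\dots,\xi_n$. The second generates all other choices in the block, ordered by row and then by coordinate. Coins used only at query time are fresh and are not stored.

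Fix a level, a valid rate and an answer such as $(i,\mathrm{KEEP})$. First fix the $U_j$ and the query coins. A test with $a$ and $i$ hard-wired can decide whether this answer occurs, by reading the second generator once. It needs to remember only:

- the current counter or pair of counters, and the choices made for $i$ in that row;
- the state of the rejection sampler;
- the $N$-bit word of step 1;
- $v_1$, $d_1$ and the running sums $\langle v,d\rangle$, $\|v\|_2^2$, $\|d\|_2^2$, which determine steps 2–3;
- $O(1)$ running sums for Estimate.

This is $O(N)$ bits, so we may replace the second generator by true randomness. By Lemma 3.5 and the precision analysis, the answer then has probability $\approx\psi_i(1-h(b_i))$, provided all $U_j\ge e^{-N}$. For $a_i=0$ we read this expression as $0$.

Now $\psi_i$ depends only on $U_i$ and $\sum_{j\ne i}z_j^2$. The unclipped version of $\tau$ has density at most $\sqrt N$, so it suffices to know the sum to within $e^{-N}$. A second test can therefore check the proviso and compute $\psi_i$ up to negligible error, reading the $U_j$ once with $O(N)$ bits. Comparing the result with an independent uniform threshold makes the test Boolean. Hence the first generator preserves $\mathbf E\psi_i$ up to negligible error.

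The same argument covers DIVERT and the accuracy of each pilot average. A sum over the $2n$ possible pairs shows that the whole distribution of the level's answer is preserved. Different blocks have independent seeds, so the proof of Theorem 3.1 still applies.

*Counter size.* Call a variance $y_j^2$, $(\xi'_j)^{2/p}$ or $V_j$ *oversized* if it exceeds $n^{C_2}$. By (3.1), $\Pr[\xi^{2/p}>t]\le rt^{-p}$. By (3.2),
$$\Pr[V>t]\le2\,(1-\mathbf Ee^{-V/t})\le2r(2/t)^{p/2}.$$
For a large constant $C_2$, a block has at most one oversized variance in expectation. With true randomness, it has more than $N$ with probability at most $1/N!$. A test can count the oversized variances produced by either generator. So with the generators there are at most $2N$, except with negligible probability.

On an update to $j$, the block recomputes all variances attached to $j$. If one is oversized, it records the update in a table of pairs $(j,a_j)$ with capacity $2N$, and the algorithm fails if the table overflows. Otherwise it updates the counters. The coefficients used in that case lie in $\Lambda$ and are at most $\mathrm{poly}(n)$, so each stored counter has $O(\log n)$ bits.

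The query processes the rows one at a time, with the running sums listed above. It recovers each true counter exactly, as an $O(N)$-bit number, by adding the contributions from the table.

Each of the $O(\log n)$ blocks thus uses $O(N\log n)$ bits, and updates and queries take $\mathrm{poly}(N)$ time.

**3.2.2 An $L_0$-Sampler with Error $\gamma$.** We use the construction of Jowhari, Sağlam and Tardos [9], with seeds long enough for our error.

**THEOREM 3.3.** *There is a 1-pass algorithm using $O(N\log^2n)$ bits and $\mathrm{poly}(N)$ update and query time whose output is negligibly far from $(i,a_i)$, where $i$ is uniform on the support of $a$.*

*Proof.* Fix a prime $q=\mathrm{poly}(n)$ larger than $2n$ and $2mM$. For $0\le t\le\lceil\log_2n\rceil$, let $I_t$ contain each coordinate independently with probability $2^{-t}$. Modulo $q$, maintain the sums $\sum_{j\in I_t}a_jj^e$ for $0\le e<8N$. Also maintain the values of the polynomial $\sum_{j\in I_t}a_jX^j$ at $N$ random points.

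If the restriction of $a$ to $I_t$ has at most $4N$ non-zero entries, Reed–Solomon syndrome decoding recovers it. With randomized root finding this takes $\mathrm{poly}(N)$ time and fails with negligible probability. A wrong candidate matches all the evaluations with probability at most $(n/q)^N\le2^{-N}$.

Take the first $t$ that yields a verified vector with between $1$ and $4N$ non-zero entries, and output a uniform one of them. If $F_0<2N$, then $t=0$ works. Otherwise some $t$ has expected support size in $[N,2N)$, and it works except with negligible probability by a Chernoff bound. By symmetry, the output is negligibly far from uniform.

Generate each $I_t$ from its own seed, using Theorem 3.2 with $S=O(N)$. Apart from decoding errors, the chance of outputting $i$ depends on $I_t$ only through $|I_t\cap\mathrm{supp}(a)|$ and whether $i\in I_t$. A test computes this pair with $O(\log n)$ bits, so its distribution changes negligibly. Each $t$ uses $O(N\log n)$ bits. ∎

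Theorem 3.1, Section 3.2.1 and Theorem 3.3 prove the first part of Theorem 1.1 for all $p\in[0,2]$.

## 4 Extensions

**4.1 The Augmented Sampler:** We finish the proof of Theorem 1.1. Assume $\alpha^{-2}\le n$, since otherwise we can store $a$.

Add $O(\alpha^{-2}N)$ value rows to each block. When a level returns $(i,\mathrm{KEEP})$, let $\hat a_i$ be the average of $W/c_i$ over these rows. By Lemma 3.5, the probability of returning a non-dominant $i$ is negligible. For dominant $i$, each term has mean $a_i$ and sub-Gaussian parameter at most $|a_i|$. So the probability of returning $i$ with $\hat a_i\ne(1\pm\alpha/8)a_i$ is negligible.

The first test of Section 3.2.1 can detect this event with one more running sum, so the bound survives derandomization. When the $L_0$-sampler is used, it returns $a_i$ itself.

It remains to estimate $F_p$. Kane, Nelson and Woodruff give $(1\pm\alpha/8)$-approximations with success probability $2/3$ and $\mathrm{poly}(\alpha^{-1}\log n)$ time. They use $O(\alpha^{-2}\log n)$ bits for $0<p\le2$ [11], and $O(\alpha^{-2}\log n\,(\log(1/\alpha)+\log\log n))$ bits for $p=0$ [12]. Let $\hat F$ be the median of $O(N)$ independent copies. We report $|\hat a_i|^p/\hat F$, which is $(1\pm\alpha)\mu(i)$ except with negligible probability. The total space is $O(\alpha^{-2}N\log^2n)$ bits. ∎

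**4.2 Sampling with Announced Failures:** For $p<2$, one multiplier distribution works at every scale, and no levels are needed.

*Proof of Theorem 1.2.* Using $O(N)$ copies of the estimator of [11] at constant accuracy, find an $s$ with
$$(2-p)/8\le sF_p\le(2-p)/4 .$$
This takes $O(N\log n)$ bits and fails with negligible probability. Fix $s$.

A trial is a block with identification, test and noise rows only, in which every multiplier has the form $\xi=U^{-1}\mathbf 1[U\le1/2]$. Define $x_j,u_j,z_j,\sigma_i$ as before, and choose $B$ to satisfy the first two conditions of (3.3) with $x_{\max}=y_{\min}=1$.

Since $\Pr[\xi\ge t]=\min\{1/2,1/t\}$,
$$\sum_j\mathbf E\min\{1,z_j^2\}\le\sum_ju_j\int_0^1t^{-p/2}\,dt=\frac{2sF_p}{2-p}\le\frac12 .$$
Hence $\beta_i':=\mathbf E(\tau\sigma_i)^{-p}\ge\kappa^{-2}/16$. Since $u_i\le1/2$, we also have $\Pr[|z_i|\ge\tau\sigma_i]=u_i\beta_i'$.

The trial runs steps 1–3 of Level. It then obtains $X$ from Estimate, using noise rows with
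$$Z=2\cdot\mathbf 1[\xi_i'=0]\,\tau^{-p}\cos(\sqrt{2\Gamma}\,s^{1/p}W),\qquad\Gamma\sim\mathrm{Gamma}(p/2,1).$$
As in Lemma 3.5, $\mathbf EZ\approx\beta_i'$. The trial returns $i$ with probability $[1/(32\kappa^2X)]$. The central value of this expression is $\approx1/(32\kappa^2\beta_i')\le1/2$, so no clipping occurs on $\mathcal G$.

By the proof of Lemma 3.5, given the multipliers, the trial returns $i$ with probability $\approx\Pr_\tau[|z_i|\ge\tau\sigma_i]/(32\kappa^2\beta_i')$. Averaging over the multipliers, it returns $i$ with probability
$$\approx\frac{s\,|a_i|^p}{32\kappa^2}.$$

So a trial succeeds with constant probability, and a successful trial has distribution negligibly far from $\mu$. Run $O(\log(1/\delta))$ independent trials and output the first success, or FAIL if there is none. Section 3.2.1 applies to each trial with the conditional probability above in place of $\psi_i$, and implements it in $O(N\log n)$ bits. ∎
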